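# On apparent boundary arcs in parabolic boundary control problems with pointwise state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic Robin boundary control of the heat equation in a $C^{1,1}$ domain of arbitrary dimension, with a lower bound on the state at all points of a compact subset of the domain. The data are independent of time and the horizon is long. The optimal steady state is assumed to touch a locally analytic bound at a single nondegenerate point, with positive multiplier, at distance $L$ from the boundary. Let $0<\kappa<2\pi/L^2$. At a large distance $d$ from the ends of the time interval, we prove that the smallest gap between state and bound is at most $\exp(-e^{\kappa d})$ and that contact times are at most $e^{-2\kappa d}$ apart. Nevertheless, two small and short perturbations of the bound, placed far from the ends, make the active set between them finite, apart from unit neighborhoods of the perturbations. Finally, Moreau–Yosida regularization with parameter $\gamma$ flattens the multiplier. For horizons up to $\gamma^{1/(N+1)}$, its time marginal converges strongly to a constant wherever $d\ge\kappa^{-1}\log\log\gamma$.

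**Mathematics Subject Classification.** 49K20, 49N10, 49N60.

## 1. Introduction

This paper is concerned with the set on which a pointwise state constraint is active in boundary control of the heat equation, and with the way in which regularization changes this set.

Our starting point is a computation of Neitzel and Tröltzsch [13, Section 3.3.2]. For a Robin version of the benchmark of Betts and Campbell [2], they found the constraint to be active at one interior point during a whole time interval, that is, on a *boundary arc*. Their unregularized multiplier has peaks near the ends of this interval, while the regularized one has none.

It is not clear that such pictures show the structure of the exact solution. For ordinary differential equations, Jacobson, Lele and Speyer [11] found obstructions to arcs for constraints of higher odd order. Robbins [16] showed that an arc may be entered through infinitely many touch points. Spatial discretizations of the benchmark were examined in this light in [3, 12], and [3] points out that very small excursions between touch points can be mistaken for an arc.

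For the heat equation itself, an interior constraint has infinite order. General optimality conditions [6] only say that the multiplier is a measure. The finer results known to us concern integral state constraints of first order [1, 4] or the switching points of constrained controls [7, 17].

Our aim is to describe the active set when the constraint is imposed on a region, in any space dimension. The point of contact is then unknown and moves in time. We consider the problem

$$\min J(u)=\tfrac12\|y-y_d\|^2_{L^2(Q)}+\tfrac\nu2\|u-u_d\|^2_{L^2(\Sigma)}\tag{$P$}$$

subject to

$$y_t-\Delta y=0\ \text{ in }Q=\Omega\times(0,T),\qquad \partial_ny+\alpha y=\beta u\ \text{ on }\Sigma=\Gamma\times(0,T),\qquad y(\cdot,0)=0,$$

and

$$y(x,t)\ge y_a(x)+\phi(t)\quad\text{on }D\times[0,T].$$

The main case is $\phi=0$. We also admit smooth perturbations with $|\phi|\le1$, supported in two unit intervals in $[2,T]$. The regularization of Ito and Kunisch [10], tested in [13, Section 3.4], replaces the constraint by a penalty:

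$$\min J(u)+\tfrac\gamma2\|(y_a+\phi-y)_+\|^2_{L^2(D\times(0,T))}.\tag{$P_\gamma$}$$

We always take $T\ge1$, and for $(P_\gamma)$ also $T^{N+1}\le\gamma$. The following assumption holds throughout.

**Assumption 1.1.**

1. $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded domain with $C^{1,1}$ boundary $\Gamma$, and $D\subset\Omega$ is compact. The data $y_d\in L^2(\Omega)$, $u_d\in L^2(\Gamma)$, $\alpha,\beta\in L^\infty(\Gamma)$ and $y_a\in C(D)$ do not depend on time. They satisfy $\nu>0$, $0\le\alpha\not\equiv0$, $\operatorname{ess\,inf}\beta>0$ and $y_a<0$.
2. The solution $(u_s,y_s)$ of the corresponding stationary problem with bound $y_a$ touches $y_a$ at exactly one point $x_0$, which is interior to $D$. The function $y_a$ is analytic near $x_0$, the Hessian of $y_s-y_a$ at $x_0$ is positive definite, and the multiplier is $\rho\delta_{x_0}$ with $\rho>0$.

**Remark 1.2.** Suppose that $y_a$ is analytic and has a unique maximum point, which is interior to $D$ and nondegenerate. Then the second condition holds for $y_d=c$ and $u_d=\alpha c/\beta$ if the constant $c$ is slightly smaller than $\max y_a$.

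We write

$$L=\operatorname{dist}(x_0,\Gamma),\qquad g(t)=\min_{x\in D}\big(y(x,t)-y_a(x)\big),\qquad d(t)=\operatorname{dist}\big(t,\{0,T\}\cup\operatorname{supp}\phi\big).$$

The multiplier is denoted by $\mu$ and its time marginal by $m$. For $(P_\gamma)$ we set $\mu=\gamma(y_a+\phi-y)_+$. We prove three results, in which $0<\kappa<2\pi/L^2$ is arbitrary.

- For large $d(t)$, the solution of $(P)$ satisfies $g(t)\le\exp(-e^{\kappa d(t)})$ and has a contact time within $e^{-2\kappa d(t)}$ of $t$ (Theorem 4.2). The range of $\kappa$ depends on the problem only through $L$.
- Two ripples in the bound make the active set between them finite, outside unit neighborhoods of the ripples (Theorem 4.3). The ripples can be arbitrarily short and arbitrarily small in any $C^k$ norm, provided that they lie far enough from $0$ and $T$.
- For $(P_\gamma)$, the function $m$ tends to $\rho$ in $L^1$ on unit intervals on which $d(t)\ge\kappa^{-1}\log\log\gamma$ (Theorem 4.4). This holds even where the exact multiplier is a finite sum of Dirac measures.

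We do not decide whether $(P)$ can have an arc for $\phi=0$. The benchmark of [2] has a time-dependent bound and a fixed horizon, so it is not itself covered. Neither is the source term regularization of [13].

Section 2 reduces the optimality system to a relation between $g$ and $m$. Section 3 rescales this relation where $g$ is small. The limit problem can be solved in closed form, and its exponents are integer multiples of $2\pi$. Section 4 combines this with sliding barriers.

Several ingredients adapt known ideas. The approach to the steady state is a turnpike property in the spirit of [15]. The role of the Gevrey class of order two is familiar from output tracking [8]. Lemma 3.1 is a form of paralinearization [5]. Testing complementarity with both $g$ and $g'$ follows Popov's multiplier method [14].

Constants $c,C>0$ are independent of $T$, $\phi$ and $\gamma$. We use $\hat f(\omega)=\int e^{-i\omega t}f\,dt$, and $\mathcal S$ is the Schwartz space.

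## 2. Boundary control problems

### 2.1. The transfer function

Let $A$ be the Robin Laplacian, which is positive definite, and let $B$ be the control operator. Put

$$S(\lambda)=(\lambda+A)^{-1}B:L^2(\Gamma)\to L^2(\Omega),\qquad Z_x(\lambda)u=(S(\lambda)u)(x).$$

With transposes taken in the bilinear pairings, define

$$H(\zeta)=\nu+S(-i\zeta)^tS(i\zeta),\qquad k(x,x';\zeta)=Z_x(i\zeta)H(\zeta)^{-1}Z_{x'}(-i\zeta)^t .$$

For real arguments we have $H\ge\nu$ and $Z_x(i\omega)\ne0$. Hence $k(x,\omega):=k(x,x;\omega)$ is positive and even in $\omega$. We set $\Phi(\omega)=L\sqrt{2|\omega|}$ and, for $\omega>0$,

$$\eta=\Phi'(\omega)=\frac{L}{\sqrt{2\omega}},\qquad \ell=\omega\eta=\frac{\Phi}{2},\qquad\text{so that }\ \eta\Phi=L^2 .$$

**Lemma 2.1.** *There are $\omega_0$ and a ball $\mathbb B\subset\mathbb C^N$ with center $x_0$ and radius $r_0$ such that the following holds.*

*(i) For $x,x'\in D\cup\mathbb B$, the functions $Z_x(i\zeta)$, $Z_x(i\zeta)H(\zeta)^{-1}$ and $k$ are holomorphic and $O(e^{-c\sqrt{|\zeta|}})$ in $|\operatorname{Im}\zeta|\le c(1+|\operatorname{Re}\zeta|)$. They are holomorphic in $x,x'\in\mathbb B$, and there $|k(x,x';\omega)|\le Ce^{-0.98\Phi(\omega)}$ for real $\omega$.*

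*(ii) For real $x\in\mathbb B$ and $\omega\ge\omega_0$ we have $0.99\eta\le-\partial_\omega\log k(x,\omega)\le1.01\eta$. If $x\to x_0$, $\omega\to\infty$ and $|X|+|X'|=o(\eta)$, then*

$$k(x+X,x+X';\omega+\tau/\eta)/k(x,\omega)\to e^{-\tau}$$

*locally uniformly in $\tau\in\mathbb C$.*

*(iii) For real $x\in\mathbb B$, $\omega\ge\omega_0$ and complex $X,X'$ with $|X|,|X'|\le r_0$,*

$$|k(x+X,x+X';\omega+\tau/\eta)|\le Ck(x,\omega)\exp\big(C(|X|+|X'|)/\eta+2.1(\operatorname{Re}\tau)_-\big),$$

*provided that $\tau$ is real, or that $\operatorname{Re}\tau\ge-\ell/2$ and $|\operatorname{Im}\tau|\le1$.*

*Proof.* Let $|\arg\lambda|\le3\pi/4$ and $|\lambda|\to\infty$. The fundamental solution of $\lambda-\Delta$ satisfies

$$E_\lambda(x)=c_N\lambda^{(N-3)/4}r^{(1-N)/2}e^{-r\sqrt\lambda}(1+o(1)),\qquad r=(x\cdot x)^{1/2},$$

in small complex neighborhoods of compact subsets of $\mathbb R^N\setminus\{0\}$.

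Write $S(\lambda)u$ as a single layer potential with density $\sigma$. The boundary condition becomes $(\frac12+R_\lambda)\sigma=\beta u$, where $R_\lambda$ has the kernel $(\partial_n+\alpha)E_\lambda(z-z')$. Since $|n(z)\cdot(z-z')|\le C|z-z'|^2$ on $\Gamma$, Schur's test gives $\|R_\lambda\|=O(|\lambda|^{-1/2})$. Therefore

$$Z_x(\lambda)u=\int_\Gamma E_\lambda(x-z)(T_\lambda u)(z)\,dz,\qquad \|T_\lambda-2\beta\|\to0 .$$

The energy estimate gives $\|S(\lambda)\|\to0$, so $H\to\nu$. Together with $H\ge\nu$ on the real axis and interior analyticity at bounded frequencies, this proves (i) except for its last bound.

Let $x$ be real and $\zeta=\omega+O(\sqrt\omega)$. Then $\sqrt{\pm i\zeta}=\sqrt{\pm i\omega}+O(1)$ and $\sqrt{i\zeta}+\sqrt{-i\zeta}=\sqrt{2\zeta}$. With $r=|x-z|$, the Cauchy–Schwarz inequality yields

$$k(x,x;\zeta)=\frac{4c_N^2}{\nu}\omega^{\frac{N-3}2}\int_\Gamma\beta^2r^{1-N}e^{-r\sqrt{2\zeta}}dz+o(k(x,\omega)),\tag{2.1}$$

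$$|k(x+X,x+X';\zeta)|\le Ck(x,\omega)e^{C\sqrt\omega(|X|+|X'|)}.\tag{2.2}$$

As $x\to x_0$ and $\omega\to\infty$, the integral concentrates where $r\to L$. Moreover $\sqrt{2(\omega+\tau/\eta)}=\sqrt{2\omega}+\tau/L+o(1)$. This gives the limit in (ii) for $X=X'=0$, and Cauchy's estimates with (2.2) give it in general. Differentiation at $\tau=0$ gives the first claim of (ii) for small $r_0$. After decreasing $r_0$, the last bound in (i) follows from (2.2).

For (iii), apply (2.2) at the frequency $|\omega'|$, where $\omega'=\omega+\operatorname{Re}\tau/\eta$. If $|\omega'|\le\omega$, use (ii) and $\Phi(\omega)-\Phi(\omega')\le2\eta(\omega-|\omega'|)$. If $|\omega'|>\omega$, the decrease of $k(x,\cdot)$ absorbs the growth of the exponential in (2.2), since $r_0$ is small. ∎

By shifting the contour, the inverse Fourier transforms of the three functions in (i) are smooth and decay exponentially with their derivatives. They extend holomorphically to $|\operatorname{Im}t|<c|\operatorname{Re}t|$ with the bound $Ce^{-c|t|}$. We denote those of $Z_xH^{-1}$ and $k$ by $K_0(x;t)$ and $K(x,x';t)$. We may assume that $y_a$ is bounded and holomorphic on $\mathbb B$ and that the real points of $\mathbb B$ lie in $D$.

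### 2.2. Optimality conditions

Extend controls by zero to $t\in\mathbb R$. Let $S$ be the control-to-state map and $Z$ its restriction to $D$. States are continuous on $D\times[0,T]$, and a large constant control is a Slater point. Hence $(P)$ has a multiplier $\mu\ge0$, supported in the active set. For both problems,

$$\nu(u-u_d)+S^*\big(1_{(0,T)}(y-y_d)\big)=Z^*\mu\quad\text{on }(0,T).\tag{2.3}$$

**Lemma 2.2.** *We have $\|u-u_s\|_{L^2(\Sigma)}\le C$ and $m([t,t+1])\le C$ for all $t$. The penalty term in $(P_\gamma)$ is at most $C$.*

*Proof.* For any control put $v=(u-u_s)1_{(0,T)}$, so that $y=y_s-e^{-tA}y_s+Sv$. The stationary optimality condition and exponential stability give

$$J(u)-J(u_s)=\rho\int_0^T(Sv)(x_0,t)\,dt+\tfrac12\|Sv\|^2_{L^2(Q)}+\tfrac\nu2\|v\|^2+O(\|v\|).\tag{2.4}$$

The state belonging to $u_s$ is feasible for small times, because $y_a<0$. Afterwards it violates $y_a$ by at most $Ce^{-ct}$. By positivity of the heat kernel, we obtain a feasible control by taking for $v$ a large multiple of $e^{-ct}$ plus the indicator function of the unit neighborhood of $\operatorname{supp}\phi$. Both optimal values are therefore at most $J(u_s)+C$.

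For the optimal control let $e=(y_a+\phi-y)_+$. The integral in (2.4) is at least $-C-\int_0^Te(x_0,t)\,dt$. Averaging over the ball of radius $r_0/T$ gives

$$\int_0^Te(x_0,t)\,dt\le CT^{(N+1)/2}\|e\|+C(1+\|v\|).$$

Thus $\|v\|^2+\gamma\|e\|^2\le C(1+\|v\|+\sqrt\gamma\|e\|)$, with the terms in $e$ absent for $(P)$. This proves the first and the last claim.

Consequently $\mu=0$ on an initial interval $[0,t']$ of fixed length. For $t\ge t'$, test (2.3) with the indicator function of $[t-t',t+1]$. Its state is nonnegative, and at least $c$ on $D\times[t,t+1]$. This bounds $m([t,t+1])$. ∎

Subtracting the conditions (2.3) for $(P)$ with and without $\phi$ gives

$$\nu\|u_\phi-u_0\|^2\le\int\phi\,d(\mu_\phi-\mu_0)\le C\sup|\phi|.\tag{2.5}$$

Fix a cutoff $0\le\chi\le1$ of Gevrey class two, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$.

**Lemma 2.3.** *Let $3\le t_0\le T-3$. For $x\in\mathbb B$ and $|t-t_0|\le\frac14$,*

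$$y(x,t)=h(x,t)+\int K(x,x';t-t')\chi(t'-t_0)\,d\mu(x',t'),\tag{2.6}$$

*where $h$ is holomorphic and bounded by $C$ for $x\in\mathbb B$ and $t$ in a complex neighborhood of fixed size of this interval. In particular $|\partial_t^jy|\le C^{j+1}j!^2$ on $\mathbb B$.*

*Proof.* Define $f_0=(\nu+S^*S)u-Z^*\mu$ on $\mathbb R$. It is bounded in $L^2$ on unit intervals, and $y=K*\mu+K_0*f_0$. On $(0,T)$, equation (2.3) gives

$$f_0=\nu u_d+B^*A^{-1}\big[y_d+e^{-(T-t)A}(\tfrac12y(T)-y_d)\big].$$

So $f_0$ is bounded and holomorphic near $[t_0-1,t_0+1]$.

The contributions of $(1-\chi(\cdot-t_0))\mu$, and of $f_0$ outside this interval, are holomorphic because the kernels are. In the remaining integral of $K_0(x;t-t')f_0(t')$, integrate along the segments from $t_0-1$ to $t$ and from $t$ to $t_0+1$. This defines a bounded holomorphic extension in $t$. The last claim follows from Lemma 2.1(i). ∎

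### 2.3. Approach to the steady state

Consider a sequence of problems with marked times $t_n$. We call it *admissible* in either of two cases:

- The problems are of type $(P)$, $\min(t_n,T_n-t_n)\to\infty$, and $\phi_n(t_n+\cdot)\to0$ locally uniformly.
- The problems are of type $(P_{\gamma_n})$, with $\gamma_n\to\infty$ and $d(t_n)\to\infty$.

We shift time so that $t_n=0$, and we usually omit the index $n$.

**Lemma 2.4.** *Along an admissible sequence, $y\to y_s$ on $D\cup\mathbb B$, locally uniformly in time, and $m\to\rho\,dt$ vaguely.*

*Proof.* Along a subsequence, $u-u_s$ tends weakly to some $v\in L^2(\mathbb R;L^2(\Gamma))$, and $\mu-\rho\delta_{x_0}dt$ tends vaguely to a measure $f$ that is bounded on unit intervals. Then $y\to y_s+Sv$ locally uniformly, and $(\nu+S^*S)v=Z^*f$.

We have $Sv\ge0$ at $x_0$, and $Sv\le0$ on the support of the limit of $\mu$. With $\chi_R=\chi(\cdot/R)$ it follows that

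$$0\ge\int\chi_R\,Sv\,df=(Z^*(\chi_Rf),v)=(\chi_R(\nu+S^*S)v,v)+O(R^{-1/2}).$$

Hence $v=0$. So $f$ is concentrated on $x=x_0$ and $Z^*f=0$. Since $Z_{x_0}(i\omega)$ never vanishes, $f=0$. ∎

For large $n$ and $|t|\le3$, the function $w=y-y_a$ thus has a unique minimum point $\xi(t)$, which is nondegenerate. The critical point depends holomorphically on $y(\cdot,t)$, so Lemma 2.3 and interpolation give

$$|g^{(j)}|+|\xi^{(j)}|\le C^{j+1}j!^2,\qquad \xi\to x_0,\qquad \xi'\to0,\qquad \sup_{\mathbb B}|y_t|\to0.\tag{2.7}$$

For $(P)$ we have $\mu=\delta_{\xi(t)}m(dt)$. Since $g\ge\phi$,

$$g=\phi,\qquad g'=\phi'\qquad\text{on }\operatorname{supp}m.\tag{2.8}$$

For $(P_\gamma)$, the bound on the penalty and the Lipschitz continuity of $w$ give $g_-\le C\gamma^{-c}$. The function $\mu(\cdot,t)$ is supported in $|x-\xi(t)|\le C\sqrt{g_-}$, and Taylor's formula gives

$$m=\rho\,(1+o(1))\,(g_-/\delta)^{1+N/2},\qquad \delta=c_0\gamma^{-2/(N+2)},\tag{2.9}$$

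with a constant $c_0>0$ determined by the steady state. From $\int w_-\nabla w\,dx=0$ we get $\int(x-\xi)\mu\,dx=O(g_-m)$. Therefore $E=\frac\gamma2\int w_-^2dx$ satisfies

$$g'm=-E'+O(g_-m),\qquad 0\le E\le g_-m.\tag{2.10}$$

## 3. Pass to the limit

Throughout this section we fix an admissible sequence and extend $g$ and $m$ by zero. For $(P_\gamma)$ we use only frequencies $\omega\le\log^3\gamma$.

### 3.1. Linearization at high frequencies

For a function or measure $f$ and a profile $\psi\in\mathcal S$, put

$$\langle f,\psi\rangle_{t_0,\omega}=\frac1\eta\int\psi\Big(\frac{t-t_0}\eta\Big)e^{-i\omega(t-t_0)}f(dt).$$

A *Gaussian* is the exponential of a quadratic polynomial with negative real leading coefficient.

**Lemma 3.1.** *Let $|t_0|\le1$ and let $\psi$ range over a compact family of Gaussians. Then*

$$\langle g,\psi\rangle_{t_0,\omega}=k(\xi(t_0),\omega)\Big[\langle m,\psi(\cdot-i)+p\rangle_{t_0,\omega}+O(\ell^{-4})\Big],$$

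*where $p\to0$ in $\mathcal S$, uniformly as $\min(n,\omega)\to\infty$.*

*Proof.* Take $t_0=0$ and put $k_0=k(\xi(0),\omega)$. Then $k_0\ge ce^{-2.02\ell}$.

*Step 1: a holomorphic curve.* The Fourier transform of the integral in (2.6) is $O(e^{-0.98\Phi(\omega')})$ on $\mathbb B$. Remove its frequencies $|\omega'|>\omega/3$ from $y$ and call the result $\tilde y$. Then

$$|y-\tilde y|+|y_t-\tilde y_t|\le Ce^{-1.1\ell}.$$

For $|\omega'|\le\omega/3$ we have $3\eta|\omega'|\le0.87\,\Phi(\omega')$. Hence $\tilde y$ is holomorphic, with bounded time derivatives, on the rectangle $|\operatorname{Re}t|\le\frac14$, $|\operatorname{Im}t|\le3\eta$.

The critical point $\tilde\xi(t)$ of $\tilde y-y_a$ is holomorphic on this rectangle, and $\tilde\xi'=o(1)$ by (2.7). For real $t$ we have $|\xi-\tilde\xi|\le Ce^{-1.1\ell}$. Since $\nabla w(\xi(t),t)=0$,

$$g(t)=w(\tilde\xi(t),t)+O(e^{-2.2\ell}).$$

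Insert (2.6). The term $(h-y_a)(\tilde\xi(t),t)$ is holomorphic, so a shift to $\operatorname{Im}t=-3\eta$ shows that it contributes $O(e^{-3\ell})$. The times $|t|>\frac14$ contribute $O(e^{-c\ell^2})$. All these errors are $O(k_0\ell^{-4})$.

For $(P)$, what remains is $k_0\langle m,\Pi\rangle_{0,\omega}$, where

$$\Pi(s')=\frac{\chi(\eta s')}{2\pi}\int e^{-i\tau s'}F(\tau,s')\,d\tau,$$

$$F(\tau,s')=\frac1{k_0}\int_{|\eta s|\le1/4}\psi(s)e^{i\tau s}\,k\big(\tilde\xi(\eta s),\xi(\eta s');\omega+\tau/\eta\big)\,ds .$$

*Step 2: the profile $\Pi$.* The two space arguments differ from $\xi(0)$ by $o(\eta)(1+|s|)$ and $o(\eta)|s'|$. Shift the $s$-contour to $\operatorname{Im}s=3\operatorname{sgn}\operatorname{Re}\tau$. For the values of $\tau$ allowed in Lemma 2.1(iii), we obtain

$$|F(\tau,s')|\le Ce^{o(1)|s'|-0.9|\operatorname{Re}\tau|}+Ce^{-c\ell^2-c|\omega+\tau/\eta|^{1/2}} .$$

The second term comes from the vertical sides of the contour.

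Next shift the part $\operatorname{Re}\tau\ge-\ell/2$ of the $\tau$-contour to $\operatorname{Im}\tau=-\operatorname{sgn}s'$. Since $|s'|\le C\ell$ on the support of $\Pi$,

$$|\Pi(s')|\le Ce^{o(1)|s'|}\big(e^{-|s'|}+e^{-0.45\ell}\big)\le Ce^{-c|s'|}.$$

Each derivative of $\Pi$ satisfies a bound of the same form, by (2.7) and Cauchy's estimates on balls of radius $\eta$. So $\Pi$ is bounded in $\mathcal S$. By Lemma 2.1(ii) and dominated convergence,

$$\Pi(s')-\frac1{2\pi}\int e^{-i\tau s'-\tau}\hat\psi(-\tau)\,d\tau=\Pi(s')-\psi(s'-i)\to0 .$$

Boundedness in $\mathcal S$ turns this into convergence in $\mathcal S$.

For $(P_\gamma)$, the source points lie within $C\gamma^{-c}$ of $\xi(t')$. Replacing them by $\xi(t')$ costs $Ck_0\ell^2\gamma^{-c}$ by the same estimates, and this is $O(k_0\ell^{-4})$. ∎

The next lemma inverts this relation.

**Lemma 3.2.** *Let $|t_0|\le\frac12$, $q\ge0$ and $M_0\ge1$. Suppose that*

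$$\int_s^{s+1}|g(t_0+\eta s')|\,ds'\le Ck(\xi(t_0),\omega)e^{-q+C|s|}\quad\text{for all }s,$$

*and that $m(J)\le M_0\eta$ for all intervals $J$ of length $\eta$ within distance $2\eta\sqrt\ell$ of $t_0$. Then, for large $n$ and $\omega$, and for $p$ in a bounded subset of $\mathcal S$,*

$$|\langle m,p\rangle_{t_0,\omega}|\le C\big(\ell^{-4}+M_0(1+q)^{-10}\big).$$

*Proof.* Let $\psi_{s,\tau}(s')=e^{-(s'-s)^2/2-i\tau(s'-s)}$. Let $G(s,\tau)$ and $M(s,\tau)$ be the pairings of $g$ and $m$ with this profile. Put $r=|s|+|\tau|$ and

$$\mathcal M=\sup_{s,\tau}(1+r)^{-10}|M(s,\tau)| .$$

This is finite because $|M|\le C\ell$. Every $p\in\mathcal S$ is a superposition of the $\psi_{s,\tau}$ with Schwartz coefficients [9]. Hence $|\langle m,p\rangle_{t_0,\omega}|$ is at most $\mathcal M$ times a Schwartz seminorm of $p$, and it suffices to bound $\mathcal M$.

Choose $(s,\tau)$ at which half the supremum is attained. If $r>\sqrt\ell$, then $\mathcal M\le C\ell^{-4}$. Otherwise

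$$\mathcal M\le CM_0(1+r)^{-10}.\tag{3.1}$$

In this case apply Lemma 3.1 with center $t'=t_0+\eta s$ and frequency $\omega'=\omega+(\tau+1)/\eta$. We have $\eta(\omega')/\eta\to1$ and $\psi_{0,0}(\cdot-i)=e^{1/2}\psi_{0,-1}$. Therefore

$$|M(s,\tau)|\le\frac{|G(s,\tau+1)|}{k(\xi(t'),\omega')}+o(1)(1+r)^{10}\mathcal M+C\ell^{-4}.$$

By Lemma 2.1(iii), $k(\xi(t'),\omega')\ge ck(\xi(t_0),\omega)e^{-Cr}$. Absorbing the middle term gives $\mathcal M\le Ce^{-q+Cr}+C\ell^{-4}$. Use this if $Cr\le q/2$, and (3.1) otherwise. ∎

### 3.2. The limit identity

We measure the gap at the level $e^{-\Lambda}$ by

$$[g](t,\Lambda)=\Lambda e^{\Lambda}\int_{|t'-t|\le1/\Lambda}|g(t')|\,dt' .$$

**Assumption 3.3.** For some fixed $\kappa>0$ there are positive Lipschitz functions $\Lambda=\Lambda_n$ on $[-1,1]$ with

$$|\Lambda'|\le\kappa\Lambda,\qquad\Lambda(0)\to\infty,\qquad [g](t,\Lambda(t))\le C .$$

For $(P_\gamma)$, in addition, $\Lambda(0)\le\log\gamma$.

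Choose $\omega_n$ such that $k_n=k(\xi(0),\omega_n)$ is comparable with $e^{-\Lambda(0)}$. Unless stated otherwise, we take them to be equal. Let $\eta_n$ and $\ell_n$ belong to $\omega_n$. Lemma 2.1(ii) gives $\Phi(\omega_n)/\Lambda(0)\to1$, and so

$$\eta_n\Lambda(0)\to L^2 .\tag{3.2}$$

If $|t_0|\le\frac12$, $\omega$ is large and $\Phi(\omega)\le2\Lambda(t_0)$, then

$$\int_s^{s+1}|g(t_0+\eta s')|\,ds'\le Ce^{-\min\{\Lambda(t_0),2\Phi(\omega)\}+C|s|}.\tag{3.3}$$

Inside $[-1,1]$ this follows by covering, because $\min\{\Lambda,2\Phi\}$ has Lipschitz constant $C/\eta$. Outside, we have $|g|\le C$ and $|s|\ge c\ell$.

Let $m^R$ be the function with Fourier transform $\chi(\omega/R)\hat m(\omega)$.

**Lemma 3.4.** *Under Assumption 3.3 there is $c_1>0$ such that $m^{c_1\omega_n}\to\rho$ uniformly on $[-\frac12,\frac12]$. For large $n$, every interval $J\subset[-\frac14,\frac14]$ with $|J|\ge C/\omega_n$ satisfies $0<m(J)\le C|J|$.*

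*Proof.* Choose $c_1$ with $\Phi(2c_1\omega_n)\le\frac12\min\Lambda$. For large $\omega\le2c_1\omega_n$, estimate (3.3) allows $q=\ell$ and $M_0=C\ell$ in Lemma 3.2. Hence $|\langle m,p\rangle_{t,\omega}|\le C\ell^{-4}$.

For $R\le c_1\omega_n$, split the multiplier defining $m^R-m^{R/2}$ smoothly into $O(\ell(R))$ pieces of width $1/\eta(R)$. Each piece gives one such pairing, so $|m^R-m^{R/2}|\le CR^{-3/2}$. This is summable over dyadic $R$. For $R$ in a fixed bounded range, $m^R\to\rho$ by Lemma 2.4. The first claim follows.

Consequently, if $p\in\mathcal S$ has spectrum in $[-c_1/2,c_1/2]$, then

$$\omega_n\int p(\omega_n(t-t_0))\,dm(t)\to\rho\int p\qquad\text{uniformly for }|t_0|\le\tfrac14 .$$

A choice with $p\ge0$ and $p\ge1$ on $[-1,1]$ gives the upper bound. The function $(C^2-s^2)p(s)$ with large $C$ gives positivity. ∎

We now rescale by $t=\eta_ns$. Put $a_n(s)=g(\eta_ns)/k_n$ and $\chi_n(s)=\chi(\eta_ns)$, and define $m_n(J)=m(\eta_nJ)/\eta_n$. Then

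$$\int_s^{s+1}|a_n|\le Ce^{C|s|},\qquad \limsup_n\int_s^{s+1}|a_n|\le Ce^{\kappa L^2|s|},\qquad m_n([s,s+1])\le C(1+|s|).$$

Along a subsequence there are vague limits

$$a_n\to a,\qquad m_n\to\rho\,ds,\qquad e^{-i\ell_ns}m_n\to b\,ds,\quad |b|\le\rho .$$

Thus $a$ is the local mean of the gap, and $b$ is the envelope of the oscillation of the multiplier at the frequency $\omega_n$.

Write $\mathcal Wf(z)=\int e^{-(s-z)^2}f(ds)$. For $s_0\in\mathbb R$ and $\psi(s)=e^{-(s-s_0)^2/2}$, define

$$I_n(s_0)=\int\psi\Big[\psi\chi_na_n+\frac1{i\ell_n}(\psi\chi_na_n)'\Big]dm_n .$$

Complementarity will determine $I_n$. The following proposition computes its limit in another way.

**Proposition 3.5.** *Under Assumption 3.3, $b$ extends holomorphically to $0<\operatorname{Im}s<1$. The function $U(s)=|b(s+\frac i2)|^2$ satisfies $U\le Ce^{\kappa L^2|s|}$, and*

$$I_n(s_0)\to I(s_0):=\rho\,\mathcal Wa(s_0)+2\,\mathcal WU(s_0+\tfrac i2).\tag{3.4}$$

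*Proof.* Write $\ell=\ell_n$. Let $G_n$ and $M_n$ be the Fourier transforms of $\psi\chi_na_n$ and $\psi m_n$. Both are bounded, and

$$I_n=\frac1{2\pi}\int(1+\tau/\ell)\,G_n(\tau)\overline{M_n(\tau)}\,d\tau .\tag{3.5}$$

By the definition of $b$ and Lemma 3.1,

$$M_n(\ell+\tau)\to\widehat{\psi b}(\tau),\qquad G_n(\ell+\tau)\to e^{-\tau}\,\widehat{\psi(\cdot-i)b}(\tau)=e^{\frac12-\tau-is_0}\,\widehat{\psi b}(\tau-1).\tag{3.6}$$

Hence $|\widehat{\psi b}(\tau)|\le C\min\{1,e^{\tau+\kappa L^2|s_0|}\}$. Fourier inversion extends $\psi b$, and thus $b$, to the strip. Evaluation at $s_0+\frac i2$ gives the bound for $U$.

Insert the cutoff $\chi(4\tau/(c_1\ell))$ into (3.5). On its support, $m$ may be replaced by $m^{c_1\omega_n}$ with an error $O(e^{-c\ell^2})$. The multipliers $(1+\tau/\ell)\chi(4\tau/(c_1\ell))$ form an approximate identity. By Lemma 3.4, this part of (3.5) tends to $\rho\int\psi^2da$.

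The remaining part has three ranges.

- For $c\ell\le|\tau|\le\ell$, estimate (3.3) and Lemma 3.4 allow $q=c(\ell-|\tau|)$ and $M_0=C$ in Lemma 3.2. So $|M_n|\le C\ell^{-4}+C(1+\ell-|\tau|)^{-10}$.
- For $\ell\le|\tau|\le C_1\ell$, Lemmas 3.1 and 2.1(ii) give $|G_n|\le Ce^{-c(|\tau|-\ell)}$.
- For $|\tau|\ge C_1\ell$, (2.7) gives $|G_n|\le C\ell k_n^{-1}e^{-c\sqrt{\ell|\tau|}}$. This range is negligible if $C_1$ is fixed large enough.

Dominated convergence therefore applies around $\tau=\pm\ell$. The factor $1+\tau/\ell$ tends to $2$ around $\ell$ and to $0$ around $-\ell$. By (3.6) and Plancherel's theorem on the line $\operatorname{Im}s=\frac12$, the remaining part tends to

$$\frac1\pi\int e^{-\tau}\,\widehat{\psi(\cdot-i)b}\;\overline{\widehat{\psi b}}\,d\tau=2\int\psi(s-\tfrac i2)^2\,U(s)\,ds .\qquad∎$$

### 3.3. Solution of the limit problem

**Lemma 3.6.** *Let $a$, $U$ and $I$ be as in Proposition 3.5.*

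*(i) If $I$ is real, then $U$ is a finite sum $\sum_{j\in\mathbb Z}u_je^{2\pi js}$. If $I=0$, then also $\rho a=-2\sum(-1)^ju_je^{2\pi js}$.*

*(ii) Suppose that $b\neq0$ and $I=\mathcal WF$ with a bounded function $F$ supported in $[-1,1]$. Then $a$ is a function on $|s|>1$. For all large $\sigma$, we have $e^{\sigma|s|}|a(s)|\to\infty$ as $|s|\to\infty$.*

*Proof.* The imaginary part of (3.4) reads

$$\mathcal WU(s_0+\tfrac i2)-\mathcal WU(s_0-\tfrac i2)=i\operatorname{Im}I(s_0).$$

In case (i), the entire function $\mathcal WU$ thus has period $i$. It grows at most exponentially, so it is a Laurent polynomial in $e^{2\pi z}$. The transform $\mathcal W$ is injective on distributions of exponential growth, and it maps each exponential to a multiple of itself. This proves (i).

For (ii), the residue theorem gives

$$\mathcal W[\tanh\pi s](z\pm\tfrac i2)=\mathcal W[\operatorname{p.v.}\coth\pi s\pm i\delta_0](z).$$

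Subtracting a particular solution and arguing as before, we find

$$U=\tfrac12\operatorname{Im}F*\tanh\pi s+\sum u_je^{2\pi js},$$

$$\rho a=\operatorname{Re}F-\operatorname{Im}F*\operatorname{p.v.}\coth\pi s-2\sum(-1)^ju_je^{2\pi js},$$

with finite sums. On $s>1$ these are convergent series

$$U=\sum_{j\le j_0}U_je^{2\pi js},\qquad \rho a=-2\sum_{j\le j_0}(-1)^jU_je^{2\pi js}.$$

Since $U$ is real analytic and not zero, some $U_j$ is not zero. The same argument applies on $s<-1$. ∎

The simplest nonzero solution with $I=0$ and $a\geq 0$ is a multiple of the chirp $b=e^{i\pi s^2}$, for which $a$ is a multiple of $e^{-2\pi s}$. This is the origin of the constant $2\pi/L^2$.

## 4. The active set

Fix a smooth function $\theta\ge0$ supported in $[-1,1]$, with $\theta(0)=1$. For small $\varepsilon$ define $\omega_\varepsilon$ by $k(x_0,\omega_\varepsilon)=\varepsilon$, and put

$$\phi_\varepsilon(t)=\varepsilon\,\theta(t/\eta(\omega_\varepsilon))\cos\omega_\varepsilon t .$$

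This *ripple* has support of length $O(1/|\log\varepsilon|)$, and $\|\phi_\varepsilon\|_{C^j}\le C_j\varepsilon|\log\varepsilon|^{2j}$.

### 4.1. Decay of the gap and density of the contact times

**Lemma 4.1.** *Let $0<\kappa<2\pi/L^2$. There are $\Lambda_0$, $d_0$ and $C_0$ such that*

$$[g]\big(t,\min\{\Lambda_0e^{\kappa(d(t)-d_0)},\Lambda^\sharp\}\big)\le1\qquad\text{whenever }d(t)\ge d_0,$$

*in each of the following cases.*

*(a) Problem $(P)$, with $\Lambda^\sharp=\infty$.*

*(b) Problem $(P_\gamma)$ for large $\gamma$, with $\Lambda^\sharp=\log(1/\delta)-C_0$ and $\delta$ from (2.9).*

*(c) Problem $(P)$ where $\phi$ is a sum of two translates of $\phi_\varepsilon$ and $\varepsilon$ is small. Here $\Lambda^\sharp=\log(1/\varepsilon)-C_0$, and $d(t)$ is replaced by $\min(t,T-t)$.*

*Proof.* For $n\in\mathbb N$ try $\Lambda_0=C_0=n$. By Lemma 2.4 we can choose $d_0\ge n$, and restrict $\gamma$ or $\varepsilon$, so that $\Lambda^\sharp\ge n$ and

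$$|g(t)|<\tfrac12\exp(-ne^{2\kappa})\qquad\text{for }d(t)\ge d_0-1 .\tag{4.1}$$

Suppose that for every $n$ the claim fails for some problem. Consider the barriers

$$\Lambda(t)=\min\{ne^{\kappa(d(t)-d_0)},\Lambda^*\},\qquad n\le\Lambda^*\le\Lambda^\sharp .$$

For $\Lambda^*=n$, (4.1) gives $[g](t,\Lambda(t))<1$. Increase $\Lambda^*$ until the maximum over $d(t)\ge d_0$ first equals $1$, at a time $t_n$. By (4.1), $d(t_n)>d_0+2$. We obtain an admissible sequence satisfying Assumption 3.3.

We claim that $(a_n)_-\to0$ in $L^1_{\rm loc}$ and that $I$ is real and nonpositive.

In case (a), $a_n\ge0$, and $I_n=0$ by (2.8).

In case (c), put $x=\log(1/\varepsilon)-\Lambda(t_n)\ge n$. Then

$$(|\phi|+|\phi'|/\omega_n)/k_n\le C(1+x)^2e^{-x}\to0 .$$

So $a_n\ge-o(1)$, and $I=0$ by (2.8).

In case (b), (2.9) gives $(a_n)_-\le e^{-n}(1+Cm_n)$. Moreover

$$\operatorname{Re}I_n=-\int\psi^2\chi_n(a_n)_-\,dm_n\le0,$$

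and this is bounded for each $s_0$ by Proposition 3.5. We have $(1+|s-s_0|)\psi^2\le C\sum_\pm e^{-(s-s_0\pm1)^2}$. Hence (2.10) and an integration by parts give

$$|\operatorname{Im}I_n(s_0)|\le\frac C{\ell_n}\sum_\pm|\operatorname{Re}I_n(s_0\pm1)|+o(1)\to0 .$$

This proves the claim. It follows that $a\ge0$, and $a\ne0$ because $[g](t_n,\Lambda(t_n))=1$. Since $\kappa L^2<2\pi$, Lemma 3.6(i) shows that $U$ is a constant $u_0\ge0$. But then $\rho\mathcal Wa=I-2\sqrt\pi\,u_0\le0$, a contradiction. ∎

**Theorem 4.2.** *Let Assumption 1.1 hold and let $0<\kappa<2\pi/L^2$. There is $d_1$, independent of $T$ and $\phi$, such that the solution of $(P)$ satisfies*

$$0\le g(t)\le\exp\big(-e^{\kappa d(t)}\big),\qquad m\big([t,t+e^{-2\kappa d(t)}]\big)>0$$

*whenever $d(t)\ge d_1$. In particular, for $\phi=0$ and large $T$, the support of $\mu$ contains at least $e^{\kappa T}$ points.*

*Proof.* Apply Lemma 4.1(a) with an exponent $\kappa'\in(\kappa,2\pi/L^2)$, and put $\Lambda(t)=\Lambda_0e^{\kappa'(d(t)-d_0)}$. Since $g$ is Lipschitz continuous, $[g](t,\Lambda)\le1$ implies $g(t)\le Ce^{-\Lambda/2}$. This gives the first bound.

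Along any sequence with $d(t_n)\to\infty$, Assumption 3.3 holds with this $\Lambda$. By Lemma 3.4, intervals of length $C\Lambda(t_n)^{-2}$ near $t_n$ carry mass. This gives the second bound. Applied near $T/2$, it also gives the count. ∎

### 4.2. Finiteness of the active set after a small perturbation

**Theorem 4.3.** *Let Assumption 1.1 hold. There are $\varepsilon_0,\kappa_1>0$, and for each $\varepsilon<\varepsilon_0$ a number $d_\varepsilon$, with the following property. Suppose that*

$$d_\varepsilon\le t_1,\qquad t_1+4\le t_2\le T-d_\varepsilon,\qquad \phi=\phi_\varepsilon(\cdot-t_1)+\phi_\varepsilon(\cdot-t_2).$$

*Then the active set of $(P)$ in $D\times[t_1+1,t_2-1]$ is finite, and $\mu$ is there a finite sum of Dirac measures. Moreover, for every $t^*\in[t_1+1,t_2-1]$,*

$$\max_{|t-t^*|\le1/2}g(t)\ge\varepsilon^{\exp(\kappa_1\min\{t^*-t_1,\;t_2-t^*\})}.\tag{4.2}$$

*Proof.* Apply Lemma 4.1(c) with the exponent $\pi/L^2$, and choose $d_\varepsilon$ so large that

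$$[g](t,\Lambda^\sharp)\le1\qquad\text{on }[t_1-3,t_2+3].$$

Enlarge $d_\varepsilon$ so that the optimal state for $\phi=0$ is within $\sqrt\varepsilon$ of $y_s$ on $\mathbb B\times[d_\varepsilon,T-d_\varepsilon]$. Then $|\xi(t_i)-x_0|\le C\sqrt\varepsilon$ by (2.5). Hence $k(\xi(t_i),\omega_\varepsilon)/\varepsilon\to1$ as $\varepsilon\to0$.

For $\Lambda^\sharp/2\le\Lambda\le2\Lambda^\sharp$, covering and the inequality $|g|\ge\phi_+$ give

$$[g](t,\Lambda)\le Ce^{\Lambda-\Lambda^\sharp}\ \text{ on }[t_1-2,t_2+2],\qquad [g](t_i,\Lambda)\ge ce^{\Lambda-\Lambda^\sharp}.\tag{4.3}$$

Suppose that the theorem is false. Then there is a sequence of problems with $\varepsilon\to0$, each with a time $t^*\in[t_1+1,t_2-1]$ at which contact times accumulate or (4.2) fails with $\kappa_1=n$. We pass to subsequences freely.

*Step 1: the limits at the ripples.* Apply Proposition 3.5 at $t_i$ with $\Lambda=\Lambda^\sharp$ and $\omega_n=\omega_\varepsilon$. By (2.8), $I=\mathcal W(\theta\bar b)$.

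Assume that $b=0$. Then $a=0$ by (3.4). The nonnegative functions $a_n-(\varepsilon/k_n)\theta\cos\ell_ns$ then tend to $0$ vaguely, and hence in $L^1_{\rm loc}$. So $G_n(\ell_n)\to\frac12\int\psi\theta\ne0$, contrary to (3.6).

Thus $b\ne0$ at both ripples. By Lemma 3.6(ii) we can fix $\sigma>0$ with $\sigma\notin2\pi\mathbb Z$ such that both limits $a^{(i)}$ satisfy

$$e^{\sigma|s|}|a^{(i)}(s)|\to\infty\qquad(|s|\to\infty).\tag{4.4}$$

*Step 2: a barrier centered at $t^*$.* Put $\kappa=\sigma/L^2$ and

$$\Lambda(t)=\max\{\Lambda^\sharp/2,\ \Lambda^*e^{-\kappa|t-t^*|}\}\qquad\text{on }[t_1,t_2].$$

For $\Lambda^*=\Lambda^\sharp/2$ we have $[g](t,\Lambda(t))<1$. Increase $\Lambda^*$ until the maximum over $[t_1,t_2]$ first equals $1$, at a time $\hat t$. By (4.3) this happens, and

$$\Lambda(\hat t\,)\ge\Lambda^\sharp-C,\qquad \Lambda(t_i)\le\Lambda^\sharp+C .\tag{4.5}$$

Extend $\Lambda$ by constants outside $[t_1,t_2]$. By (4.3), Assumption 3.3 holds at $\hat t$.

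Suppose that $\Lambda^\sharp(\hat t-t_1)$ is bounded. Then (4.5) gives $\Lambda(t_1)=\Lambda^\sharp+O(1)$. By (3.2), the barrier forces the local averages of $a^{(1)}$ to be $O(e^{-\sigma s})$ as $s\to\infty$. This contradicts (4.4). The same applies to $t_2$. Hence $\Lambda^\sharp|\hat t-t_i|\to\infty$ for $i=1,2$.

*Step 3: the limit at $\hat t$.* In the variable $s$ centered at $\hat t$, the supports of the ripples move to infinity. On the support of the $i$-th ripple, (4.5) gives

$$(|\phi|+|\phi'|/\omega_n)/k_n\le Ce^{\Lambda(\hat t)-\Lambda(t_i)}\le Ce^{C|s|}.$$

So $I=0$. By Lemma 3.6(i), $a$ is a finite linear combination of the functions $e^{2\pi js}$. It is nonnegative, and it is not zero because the barrier touches at $\hat t$.

If $|\hat t-t^*|/\eta_n\to\infty$, then the local averages of $a$ are at most $Ce^{\pm\sigma s}$ on the whole line, for one of the two signs. This is impossible, since $\sigma\notin2\pi\mathbb Z$. Hence $|\hat t-t^*|\le C\eta_n$.

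If contact times accumulated at $t^*$, all derivatives of $g$ would vanish there, and (2.7) would give $|g(t)|\le Ce^{-c/|t-t^*|}$. Since $k_n\ge e^{-C/\eta_n}$, the limit $a$ would vanish on an interval. This is impossible too.

Finally, the touching gives $\max_{|t-t^*|\le1/2}g\ge\frac12e^{-\Lambda^*}$, while $\Lambda^*\le(\Lambda^\sharp+C)e^{\kappa|t^*-t_i|}$ for $i=1,2$ by (4.5). So (4.2) holds with $\kappa_1=\kappa+1$ for large $n$. This contradicts the choice of $t^*$. ∎

By Theorem 4.2, the number of these Dirac measures is at least $e^{\kappa(t_2-t_1)}$ for any given $\kappa<2\pi/L^2$, once $t_2-t_1$ is large.

### 4.3. Application to the method of Ito and Kunisch

**Theorem 4.4.** *Let Assumption 1.1 hold and let $0<\kappa<2\pi/L^2$. For the solutions of $(P_\gamma)$,*

$$\int_t^{t+1}|m(t')-\rho|\,dt'\to0\qquad\text{as }\gamma\to\infty,$$

*uniformly in $T\le\gamma^{1/(N+1)}$, in $\phi$, and in all $t$ with $d(t)\ge\kappa^{-1}\log\log\gamma$. In particular, the measure of the set of times in $[t,t+1]$ at which the penalty is inactive tends to zero.*

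*Proof.* Apply Lemma 4.1(b) with an exponent in $(\kappa,2\pi/L^2)$. For large $\gamma$ it gives $[g](\cdot,\Lambda^\sharp)\le1$ within distance $2$ of the times in question. It suffices to show that $m_n\to\rho$ in $L^1_{\rm loc}$, along a subsequence, for every choice of centers $t_n$ in these unit intervals.

Apply Proposition 3.5 with $\Lambda=\Lambda^\sharp$. As in the proof of Lemma 4.1, $I$ is real and $U$ is a constant $u_0\ge0$. Put $z=e^{C_0}a_n$, which is $g/\delta$ in the variable $s$. The real part of (3.4) and the vague convergence $m_n\to\rho$ give

$$\int\psi^2\chi_n\,(z+1)(m_n-\rho)\,ds\to2\sqrt\pi\,e^{C_0}u_0\ge0 .$$

By (2.9), $m_n=(1+o(1))\tilde m$ with $\tilde m=\rho z_-^{1+N/2}$. This is a nonincreasing function of $z$ that equals $\rho$ only at $z=-1$. Hence

$$(z+1)(m_n-\rho)\le-(1-o(1))\,|z+1|\,|\tilde m-\rho|+o(1)\,|z+1| .$$

The integral of $\psi^2\chi_n|z+1|$ is bounded, so $|z+1|\,|\tilde m-\rho|\to0$ in $L^1_{\rm loc}$. For every $\vartheta>0$ we have $|\tilde m-\rho|\le\vartheta+C_\vartheta|z+1|\,|\tilde m-\rho|$. Thus $\tilde m$, and with it $m_n$, tends to $\rho$ in $L^1_{\rm loc}$. ∎

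In conclusion, under Assumption 1.1 a computed boundary arc does not show that the exact solution has one. Between the ripples of Theorem 4.3, the exact multiplier is purely atomic, yet the gap between its atoms is doubly exponentially small in the distance from the ripples. The time marginal of the regularized multiplier is asymptotically constant there, outside layers of width $(L^2/2\pi+o(1))\log\log\gamma$.
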